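# Optimal number of communication rounds for the Adaboost problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often processors must communicate in order to boost when the weak hypotheses are split among them. With $m$ examples and margin $\gamma$, Adaboost synchronises $O(\log m/\gamma^2)$ times. We give an algorithm for $\tau$ processors that synchronises $O(\log(m\tau)/\gamma)$ times, whatever the number of hypotheses. Each processor makes $O(\log(m\tau)/\gamma^2)$ calls to its weak learner. We then prove that $\Omega(\log m/\gamma)$ rounds are necessary, already for two processors. This bound holds for every randomised protocol, with unlimited local computation and messages of any polynomial length. We also show that $r$ rounds may give an advantage of only $O(r\gamma)$ over random guessing, however the selected hypotheses are combined. For the exponential loss, we obtain the optimal rate up to a logarithmic factor.

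## I. Introduction

Adaboost [1] builds an accurate classifier as a weighted vote of weak hypotheses, which we call features. If some vote has margin $\gamma$ on the $m$ training examples, Adaboost classifies them all correctly after $O(\log m/\gamma^2)$ iterations. A variant reaches margin $\gamma/2$ within the same bound [2]. When the features are spread over several processors, each of these iterations requires a round of communication.

Fercoq [3] updates many randomly chosen coordinates at once and computes the resulting speedup, with communication costs neglected. He also discusses the approach of Palit and Reddy [4], in which each processor boosts on its own data before the results are merged. He notes that it communicates very little but lacks a general proof of convergence. This leaves the question of how far local work can replace communication.

The distributed Frank–Wolfe method of Bellet et al. [5] exchanges one feature per round and keeps the non-accelerated rate. General frameworks with local solvers [6], [7] have guarantees in Euclidean norms. Applied directly to the margin, these lose a power of $m$.

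If all $n$ features can be enumerated at every iteration, Nesterov's smoothing [8] needs $O(\sqrt{\log m\log n}/\gamma)$ rounds. Karmarkar, O'Carroll and Sidford [9] recently reduced the number of matrix-vector products to $\gamma^{-2/3}$, up to factors polylogarithmic in $m$, $n$ and $1/\gamma$. For classes such as decision trees, however, $\log n$ is large and the features are only available through a weak learner.

Two kinds of lower bounds are known. Those of [10]–[13] count successive calls to an adversarial weak learner, so they do not apply to processors that know their own features. Those of [14], [15] count rounds of distributed convex optimisation, but their multi-round bounds restrict the operations that processors may perform.

In this paper, we show that the worst-case number of rounds is of order $\log m/\gamma$. Theorem 1 attains this bound with one vector per processor and per round, and with the same order of weak learner calls as Adaboost. Theorem 2 shows that no protocol does better by more than a constant factor. Theorem 3 extends the $1/\gamma$ barrier to the test error of arbitrary aggregation rules.

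Several ingredients come from earlier work. The weighted quadratic regulariser is that of Sherman [16] and Jambulapati and Tian [17] for games over a box. We use it over the convex hull of several private sets, with a merging rule that costs only $\log\tau$. The prediction term follows [18], and solving subproblems by Frank–Wolfe steps follows [19]. The lower bounds rest on pointer jumping [20], [21]. Splitting a chain by parity appears in [14], and nested random sets of examples appear in [11]. What is new there is a family of features that have a margin along one hidden path, while those that leave it early carry no information on most labels.

## II. The Adaboost problem

Let $M\in[-1,1]^{m\times n}$ contain the features and $y\in\{-1,1\}^m$ the labels. Put $A_{j,i}=-y_jM_{j,i}$. The objective is
$$F(\lambda)=\log\Big(\frac1m\sum_{j=1}^m\exp((A\lambda)_j)\Big).$$
As it may have no minimiser, we compare with $\bar F_B=\min_{\|\lambda\|_1\le B}F(\lambda)$.

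The *margin* of $\lambda\neq0$ is $\min_j y_j(M\lambda)_j/\|\lambda\|_1$. A data set, or a distribution of examples, *has margin $\gamma$* if a single $\lambda$ has margin at least $\gamma$ on all its examples.

We write $\Sigma_m$ for the simplex and $d(p,q)$ for the relative entropy. When $q$ is uniform we write $d(p)$, so that $0\le d(p)\le\log m$. Squares of vectors are taken coordinate-wise, and $\|v\|_p^2=\langle p,v^2\rangle$ for $p\in\Sigma_m$. For $\mu\geq0$, let
$$G_\mu(u)=\max_{p\in\Sigma_m}\ \langle p,u\rangle-\mu d(p).$$
Then $G_0(u)=\max_ju_j$ and $F(B\lambda)=B\,G_{1/B}(A\lambda)$. We will use Gibbs' identity: if $q_j\propto\exp(\theta_j/\kappa)$, then for every $p$,
$$\langle p,\theta\rangle-\kappa d(p)=\langle q,\theta\rangle-\kappa d(q)-\kappa d(p,q).\tag{1}$$

The columns are partitioned as $A=[A^1,\dots,A^\tau]$. Processor $k$ knows $A^k$ and the labels. A *call to its weak learner* takes nonnegative weights $q\in\mathbb R^m$ and returns a column $a$ of $A^k$ that maximises $|\langle q,a\rangle|$. This is the selection step of greedy Adaboost.

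**Definition 1.** An *$(r,c)$-protocol* has $r$ rounds. In each round, every processor broadcasts an arbitrary function of its data, the earlier messages and shared randomness. The message lengths are fixed in advance and total at most $c$ bits, where $c\ge3$. At the end, each processor computes its own block of the output from the same information.

## III. Local descent and merging

### A. General case

Suppose that processor $k$ knows a compact convex set $C_k\subseteq[-1,1]^m$. We want to minimise $G_\mu$ over the convex hull of $C_1\cup\dots\cup C_\tau$.

**Definition 2.** Given $Q\in\mathbb R^m$ and $p\in\Sigma_m$, let $\varphi(v)=\langle Q,v\rangle+\|v\|_p^2$. A point $v^k\in C_k$ is a *$\delta$-solution* if
$$\max_{v\in C_k}\langle\nabla\varphi(v^k),v^k-v\rangle\le\delta.\tag{2}$$
The *merge* of $v^1,\dots,v^\tau$ consists of the weights $w\in\Sigma_\tau$ with $w_k\propto\exp(-\varphi(v^k)/2)$, the two moments
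$$u=\sum_kw_kv^k,\qquad s=\sum_kw_k(v^k)^2,$$
and the value $\Phi=\langle Q,u\rangle+\langle p,s\rangle+2d(w)$.

The next inequality plays the role that the separable overapproximation has in [3]. Its constants do not depend on $\tau$.

**Proposition 1.** *Let $(w,u,s,\Phi)$ be a merge of $\delta$-solutions. Take any $\tilde w\in\Sigma_\tau$ and $\tilde v^k\in C_k$, with moments $\tilde u$ and $\tilde s$. There is $D\ge0$ such that*
$$\langle Q,\tilde u\rangle+\langle p,\tilde s\rangle+2d(\tilde w)\ge\Phi-\delta+D,$$
$$\|\tilde u-u\|_p^2\le2D,\qquad\|\tilde s-s\|_p^2\le5D.$$

*Proof.* Let $X^2=\sum_k\tilde w_k\|\tilde v^k-v^k\|_p^2$, $Y=\|\tilde w-w\|_1$ and $D=X^2+Y^2$. Since $\varphi$ is quadratic, (2) gives
$$\varphi(\tilde v^k)\ge\varphi(v^k)-\delta+\|\tilde v^k-v^k\|_p^2.$$
By (1) and Pinsker's inequality,
$$\sum_k\tilde w_k\varphi(v^k)+2d(\tilde w)=\Phi+2d(\tilde w,w)\ge\Phi+Y^2.$$
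Together these prove the first claim. Next,
$$\tilde u-u=\sum_k\tilde w_k(\tilde v^k-v^k)+\sum_k(\tilde w_k-w_k)v^k,$$
so $\|\tilde u-u\|_p\le X+Y$. The square is 2-Lipschitz on $[-1,1]$, so the same decomposition gives $\|\tilde s-s\|_p\le2X+Y$. We conclude by Cauchy–Schwarz. ∎

> **Algorithm 1: Local descent and merging**
>
> Choose $T\geq1$, $\mu\ge0$ and $\delta>0$.
>
> Set $a_t=1+\mu(t-1)/128$, $S_t=a_1+\dots+a_t$ and $\kappa_t=64+\mu S_t$.
>
> Set $u^0=s^0=U^0=0$ and $Q^0=(1/m,\dots,1/m)$.
>
> For $t=1,\dots,T$:
> 1. Set $\theta^t=U^{t-1}+a_tu^{t-1}-s^{t-1}$.
> 2. Define $p^t\in\Sigma_m$ by $p^t_j\propto\exp(\theta^t_j/\kappa_t)$, and set $Q^t=Q^{t-1}+a_tp^t$.
> 3. In parallel, each processor $k$ finds a $\delta$-solution $v^{k,t}$ for $(Q^t,p^t)$ and broadcasts it.
> 4. Compute the merge $(w^t,u^t,s^t,\Phi_t)$, and set $U^t=U^{t-1}+a_tu^t$.
>
> Return $U^T/S_T$.

As in Adaboost, the weights $p^t$ are exponential in the accumulated vote. The term $a_tu^{t-1}$ anticipates the next vote, and $-s^{t-1}$ compensates for the change of the norm $\|\cdot\|_{p^t}$ between rounds.

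### B. Adaboost problem

We take $C_k=\{A^k\lambda:\|\lambda\|_1\le1\}$. The local problem is then a weighted least squares fit on the features of processor $k$. This processor stores coefficients $\lambda^{k,t}$ with $v^{k,t}=A^k\lambda^{k,t}$ and $\|\lambda^{k,t}\|_1\le1$. Its block of the output $\lambda^T$ is
$$\frac1{S_T}\sum_{t=1}^Ta_tw_k^t\lambda^{k,t}.$$
Hence $\|\lambda^T\|_1\le1$ and $A\lambda^T=U^T/S_T$.

### C. Computational issues

We solve the local problems by the Frank–Wolfe method with step lengths $2/(i+2)$, $i\geq0$. By Theorem 2 of [22], one of the first $K\geq2$ iterates satisfies (2) with $\delta=7C_\varphi/(K+2)$, where $C_\varphi$ is the curvature constant. Here
$$C_\varphi=2\max_{v,v'\in C_k}\|v-v'\|_p^2\le8.$$
So $O(1+1/\delta)$ steps suffice, however large $Q^t$ is.

We show in the appendix that $Q^t\ge2p^t$. The gradient of $\varphi$, whose coordinates are $Q^t_j+2p^t_jv_j$, is therefore nonnegative. Each Frank–Wolfe step is thus one call to the weak learner.

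If the entries of $A$ are multiples of $1/b$, those of the $i$-th iterate are multiples of $1/(bi(i+1))$. A message can then be sent exactly with $O(m\log(bK))$ bits. Alternatively, the merge can be computed by a single reduction of $2m+1$ numbers.

## IV. Convergence of local descent and merging for the Adaboost problem

The proofs for this section and the next are given in the appendix.

**Theorem 1.** *Let $\Gamma=64\log m+2\log\tau+3$ and run Algorithm 1 for $T$ rounds with $\delta=\Gamma/T$. Each processor calls its weak learner $O(T+T^2/\Gamma)$ times, and*
$$G_\mu(A\lambda^T)\le\min_{\|\lambda\|_1\le1}G_\mu(A\lambda)+\frac{2\Gamma}{T+\mu T(T-1)/256}.$$
*In particular:*

1. *Suppose the data have margin $\gamma$ and $0<\epsilon<\gamma$. With $\mu=0$ and $T=\lceil2\Gamma/\epsilon\rceil$, the margin of $\lambda^T$ is at least $\gamma-\epsilon$. Each processor makes $O(\Gamma/\epsilon^2)$ calls.*
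2. *For any data and any $B\ge1$, the choice $\mu=1/B$ gives*
$$F(B\lambda^T)-\bar F_B\le\frac{512\,\Gamma B^2}{T^2}.$$

For $\tau\le m$ and $\epsilon=\gamma/2$, each processor makes $O(\log m/\gamma^2)$ calls, as in distributed Adaboost. The difference is that it communicates only once for about $1/\gamma$ calls. The bounds do not involve $n$, the sparsity of $A$ or the partition. No processor needs to have a positive margin with its own features alone.

## V. Lower bounds

In this section there are two processors. The dimensions of the hard instances depend only on the stated parameters and are known to the protocol.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $0<\gamma\le1/4$, $m\ge C(\log c/\gamma)^7$ and*
$$r\le\frac{\log m}{6\gamma}-2.$$
*For every $(r,c)$-protocol, there is a data set with $m$ examples and margin $\gamma$ on which the output has margin at least $\gamma/2$ with probability at most $1/4$. This data set satisfies $\log n=O(\gamma^{-1}\log m\log(cm))$.*

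When $m$ is large and $\gamma\ge m^{-1/8}$, the budget $c$ may be any fixed polynomial in $m$. In this range, Theorems 1 and 2 show that reaching half the margin takes $\Theta(\log m/\gamma)$ rounds.

One could hope to save rounds by giving up the margin and combining the features nonlinearly. The next result shows that this gains at most a logarithmic factor.

**Theorem 3.** *Let $\gamma=1/(2H)$ for an integer $H\ge2$. Consider an $(r,c)$-protocol that receives any number of independent examples, after which each processor selects at most $c$ of its features. There is a distribution with margin $\gamma$ and $\log n=O(\gamma^{-1}\log(c/\gamma))$ on which the best classifier based on the selected features has expected test error at least*
$$\frac12-(r+3)\gamma.$$

In the worst case, then, boosting locally and merging once gives an advantage of the same order as a single weak hypothesis.

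We now turn to the exponential loss and to instances with few features.

**Proposition 2.** *Let $1\le B\le r$. For every $(r,c)$-protocol whose output satisfies $\|\lambda\|_1\le B$, there is a data set with $m=O(r^5\log(cr))$ on which, with probability at least $3/4$,*
$$F(\lambda)-\bar F_B\ge\frac{B^2}{512(r+3)^2}.$$

**Proposition 3.** *Consider a protocol as in Theorem 3, with $r\ge1$ rounds and $m\ge2$ examples. There is a distribution with $n\le(cr)^{O(1)}$ features and margin $\Omega\big(r^{-3/2}/\sqrt{\log(mr)}\big)$ on which the best classifier based on the selected features has expected test error at least $0.4$.*

Proposition 2 matches the second part of Theorem 1 up to a factor $O(\log m)$. Proposition 3 shows that polynomially many features already force $\gamma^{-2/3}$ rounds, up to a logarithm. This is the exponent found in [9] for matrix-vector products. We do not prove a matching protocol for that regime.

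## VI. Conclusion

With distributed features, local work reduces the number of rounds of boosting from $\log m/\gamma^2$ to $\log m/\gamma$, without changing the order of the number of weak learner calls. Neither more local computation nor polynomially longer messages can reduce it further in the worst case. The same algorithm minimises $F$ over a 1-norm ball at a nearly optimal rate, with explicit constants. These constants have not been optimised, and we have not tested the method numerically.

## Appendix A: Proof of the upper bound

The sequence $a_t$ is nondecreasing with $a_1=1$, and $S_t=t+\mu t(t-1)/256$. Comparing terms in $\kappa_t/64$ and $a_t^2$ gives
$$\kappa_t\ge64a_t^2.\tag{3}$$
The entries of $u^t$ lie in $[-1,1]$ and those of $s^t$ lie in $[0,1]$. Moreover,
$$U^t-\theta^t=a_t(u^t-u^{t-1})+s^{t-1}.\tag{4}$$

**Proposition 4.** *For all $t\ge1$, we have $p^{t+1}\le2p^t$ and $Q^t\ge2p^t$.*

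*Proof.* We have $\|\theta^{t+1}-\theta^t\|_\infty\le4a_{t+1}$ and $\|\theta^t\|_\infty\le S_t+1\le2S_t$. Using $\kappa_{t+1}-\kappa_t=\mu a_{t+1}$, $\mu S_t\le\kappa_t$ and (3),
$$\Big\|\frac{\theta^{t+1}}{\kappa_{t+1}}-\frac{\theta^t}{\kappa_t}\Big\|_\infty\le\frac{4a_{t+1}}{\kappa_{t+1}}+\frac{2S_t\,\mu a_{t+1}}{\kappa_t\kappa_{t+1}}\le\frac6{64}.$$
Hence $p^{t+1}\le e^{12/64}p^t\le2p^t$. Since $p^1$ is uniform, $Q^1=2p^1$. By induction, $Q^{t+1}\ge2p^t+p^{t+1}\ge2p^{t+1}$. ∎

*Proof of Theorem 1.* For $p,q\in\Sigma_m$ and $\|e\|_\infty\le\kappa$, the variational formula for the relative entropy gives
$$\langle p-q,e\rangle-\kappa d(p,q)\le\kappa\log\langle q,\exp(e/\kappa)\rangle-\langle q,e\rangle\le\frac{\|e\|_q^2}{\kappa}.\tag{5}$$
The second step uses $\exp(x)\le1+x+x^2$ for $|x|\le1$.

Define
$$\Lambda_t=\langle p^t,U^t\rangle-\kappa_td(p^t),\qquad\Psi_t=\Lambda_t-\Phi_t+\mu\sum_{i=1}^ta_id(p^i).$$
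We first bound $\Psi_T$. By (1), for every $p\in\Sigma_m$,
$$\langle p,U^t\rangle-\kappa_td(p)=\Lambda_t+\langle p-p^t,U^t-\theta^t\rangle-\kappa_td(p,p^t).\tag{6}$$
Taking $p=p^{t+1}$ yields
$$\Lambda_{t+1}-\Lambda_t+\mu a_{t+1}d(p^{t+1})=a_{t+1}\langle p^{t+1},u^{t+1}\rangle+\langle p^{t+1}-p^t,U^t-\theta^t\rangle-\kappa_td(p^{t+1},p^t).$$

Apply Proposition 1 to the merge of round $t$, with $\tilde w=w^{t+1}$ and $\tilde v^k=v^{k,t+1}$. Call the resulting number $D_t$. Then
$$\Phi_{t+1}-\Phi_t\ge a_{t+1}\langle p^{t+1},u^{t+1}\rangle+\langle p^{t+1}-p^t,s^{t+1}\rangle+D_t-\delta.$$
Let $e^t=a_t(u^t-u^{t-1})+s^{t-1}-s^{t+1}$, so that $\|e^t\|_\infty\le3a_t\le\kappa_t$. Subtracting the last two relations and using (4) and (5),
$$\Psi_{t+1}-\Psi_t\le\frac{\|e^t\|_{p^t}^2}{\kappa_t}-D_t+\delta.\tag{7}$$

For $t\ge2$, Propositions 1 and 4 give
$$\|e^t\|_{p^t}\le(2a_t+\sqrt{10})\sqrt{D_{t-1}}+\sqrt{5D_t}.$$
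Since $(2+\sqrt{10})^2+5\le32$, Cauchy–Schwarz and (3) imply
$$\frac{\|e^t\|_{p^t}^2}{\kappa_t}\le\frac{D_{t-1}+D_t}2.$$
This also holds for $t=1$ with $D_0=1$, because the left side is at most $9/64$. Thus (7) telescopes. As $x+x^2\ge-1/4$, we have $\Psi_1\le-\langle p^1,u^1+s^1\rangle\le1/4$, and so
$$\Psi_T\le\tfrac34+(T-1)\delta.\tag{8}$$

Now let $\|\lambda\|_1\le1$. We can write $A\lambda=\sum_k\tilde w_k\tilde v^k$ with $\tilde w\in\Sigma_\tau$ and $\tilde v^k\in C_k$. Proposition 1 gives
$$\Phi_T\le\langle Q^T,A\lambda\rangle+1+2\log\tau+\delta.$$
Since $Q^T=Q^0+\sum_ta_tp^t$, the definition of $G_\mu$ yields
$$\Phi_T-\mu\sum_{t=1}^Ta_td(p^t)\le S_TG_\mu(A\lambda)+2+2\log\tau+\delta.\tag{9}$$

Finally, by (3), (4) and (5), the right side of (6) at $t=T$ is at most $\Lambda_T+9/64$. As $\kappa_T=64+\mu S_T$, this gives
$$S_TG_\mu(U^T/S_T)\le\Lambda_T+\tfrac9{64}+64\log m.\tag{10}$$
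Adding (8), (9) and (10), we obtain
$$S_T\big(G_\mu(A\lambda^T)-G_\mu(A\lambda)\big)\le\Gamma+T\delta=2\Gamma.$$
The number of calls follows from Section III-C. The two particular cases follow from $S_T=T$ and from $S_T\ge T^2/(256B)$ respectively. ∎

## Appendix B: Proofs of the lower bounds

### Pointers

Consider the complete $N$-ary tree with depths $1,\dots,H$. Each internal node $z$ has an independent uniform pointer $\pi(z)\in\{1,\dots,N\}$ to one of its children. Odd depths belong to processor 1 and even depths to processor 2. Each processor knows the pointers at its own depths.

All paths run from the root to a leaf. The *true path* $z_1,\dots,z_H$ follows all the pointers. The next statement is a version of the pointer jumping bound, proved by the standard argument [20], [21].

**Proposition 5.** *Let $r+3\le H$, $0<\eta<1$ and $N=\lceil(4cH/\eta)^6\rceil$. Suppose that after an $(r,c)$-protocol, each processor selects at most $c$ paths. The probability that a selected path contains $z_{r+3}$ is at most $\eta$.*

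*Proof.* Fix the shared randomness and add a round $r+1$ in which the selected paths are announced. Let $V_t$ consist of the messages of the first $t$ rounds together with $z_1,\dots,z_{t+1}$. Let $\epsilon_t$ be the expected total variation distance between the law of $\pi(z_{t+1})$ given $V_t$ and the uniform law. Then $\epsilon_0=0$.

Fixing $V_t$ imposes separate conditions on the two inputs, so they are independent given $V_t$. Let $t\le r$, and let $b$ be the message sent in round $t+1$ by the owner of depth $t+2$. Given $V_t$, both the other message of that round and $z_{t+2}$ are functions of the other processor's input. Hence the pointers of depth $t+2$ have the same law given $V_{t+1}$ as given $(V_t,b)$.

Let $\Delta_i\in[0,1]$ be the distance to the uniform law of the pointer at the $i$-th child of $z_{t+1}$, given $(V_t,b)$. Since $\pi(z_{t+1})$ is independent of $b$ given $V_t$,
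$$\epsilon_{t+1}=\mathbf E\,\Delta_{\pi(z_{t+1})}\le\epsilon_t+\mathbf E\Big[\frac1N\sum_{i=1}^N\Delta_i\Big].$$

Let $R$ be the relative entropy of the law of all the pointers given $(V_t,b)$, with respect to their initial law. It equals minus the logarithm of the probability of the observed value of $(V_t,b)$. This pair takes at most $2^cN^{2cH+H}$ values, so $\mathbf ER\le4cH\log N$. The initial law is a product, so the relative entropies of the marginals sum to at most $R$. Pinsker's inequality then gives, with a factor 2 to spare,
$$\sum_i\Delta_i^2\le R.\tag{11}$$
By Jensen's inequality and $\log N\le\sqrt N$,
$$\epsilon_{r+1}\le H\sqrt{\frac{4cH\log N}{N}}\le\frac\eta2.$$
The selected paths are determined by $V_{r+1}$ and contain at most $2c$ children of $z_{r+2}$. The required probability is thus at most $2c/N+\epsilon_{r+1}\le\eta$. ∎

### The instances

A *profile* consists of a law $\rho$ on $\{1,\dots,H\}$ and numbers $\alpha_t,\beta_t\in[0,1]$ such that
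$$\beta_t-\alpha_t=2\gamma\ \ (1\le t\le H),\qquad\alpha_t\rho_t=\beta_{t+1}\rho_{t+1}\ \ (2\le t<H),\qquad\alpha_H=0.\tag{12}$$
We use two profiles.

* **Geometric.** For $t<H$, take $\rho_t=2\gamma(1-2\gamma)^{t-1}$, $\alpha_t=1-2\gamma$ and $\beta_t=1$. Take $\rho_H=(1-2\gamma)^{H-1}$, $\alpha_H=0$ and $\beta_H=2\gamma$.
* **Linear.** Take $\gamma=1/(2H)$ and $\rho_t=1/H$. For $t\ge2$, take $\alpha_t=(H-t)/H$ and $\beta_t=(H-t+1)/H$. Take $\alpha_1=1/2-1/H$ and $\beta_1=1/2$.

To draw an example, choose a uniform label $y$. Then mark each node of depth $t$ independently with probability $\rho_t/(\rho_t+\dots+\rho_H)$. Along any path, the depth of the first marked node has law $\rho$.

Processor $k$ has one feature for each path that follows its own pointers. The feature is indexed by the choices that the path makes at the other depths, so $n\le2N^H$. If the first marked node of the path has depth $t$, the feature takes the value
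$$x=\begin{cases}-\alpha_t\,y&\text{if depth $t$ belongs to processor $k$,}\\ \ \ \beta_t\,y&\text{otherwise.}\end{cases}$$

Both processors have a feature for the true path, and the average of these two features is $\gamma y$. Every instance therefore has margin $\gamma$.

The labels and marks are independent of the pointers, so we may treat them as shared randomness. Each processor can then compute its columns from its own pointers. Hence Proposition 5 applies to any protocol run on these instances.

Put $\ell=r+3$ and call a feature *deep* if its path contains $z_\ell$. Let $W$ be the fraction of $\|\lambda\|_1$ that the output $\lambda$ puts on deep features, with $W=0$ if $\lambda=0$. Let each processor with a nonzero block select one of its features with probability proportional to $|\lambda_i|$. Proposition 5 then gives
$$\mathbf EW\le2\eta.\tag{13}$$

Let $\mathcal E$ be the event that $z_1,\dots,z_{\ell-1}$ are unmarked.

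**Proposition 6.** *Fix the pointers. Every feature $x$ that is not deep satisfies $\mathbf E[yx\mid\mathcal E]=0$. For the linear profile, the family of all such features is independent of $y$ given $\mathcal E$.*

*Proof.* Let $x$ belong to processor $k$, and let $z$ be the first node of its path outside the true path. The depth $t$ of $z$ lies in $[2,\ell]$. The path follows the pointers of $k$, so depth $t-1$ belongs to the other processor and depth $t$ belongs to $k$.

Given $\mathcal E$, the depth of the first mark on this path has law $\rho$ conditioned to be at least $t$. The conditional mean of $yx$ is therefore proportional to
$$(-\alpha_t\rho_t+\beta_{t+1}\rho_{t+1})+(-\alpha_{t+2}\rho_{t+2}+\beta_{t+3}\rho_{t+3})+\cdots,$$
which vanishes by (12).

For the second claim, cut the path from $z$ onwards into consecutive pairs, possibly followed by a single leaf. Each pair consists of a node of processor $k$ and the child it points to. Two paths that share a node outside the true path have the same $z$, hence the same $k$. The pairs coming from different features are therefore equal or disjoint.

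Give each pair a variable $\xi$. It equals $-1$ if the first node is marked, $+1$ if only the second is marked, and $0$ otherwise. For a pair starting at depth $i$, the linear profile gives
$$\mathbf P(\xi=-1)=\frac1{H-i+1}=\frac{H-i}{H-i+1}\cdot\frac1{H-i}=\mathbf P(\xi=1).$$
The variables $\xi$ are symmetric, mutually independent, and independent of $y$ and $\mathcal E$. So the family of products $y\xi$ is independent of $y$ given $\mathcal E$.

We also have $\beta_{i+1}=\alpha_i$. On $\mathcal E$, the feature thus equals $\alpha_i\,y\xi$ for the first pair of its path with $y\xi\ne0$, and it equals $0$ if there is no such pair. It is a function of that family, which proves the claim. ∎

In the proofs below, we bound a probability or an expectation over a random instance. A fixed bad instance then exists by averaging.

*Proof of Theorem 2.* Take the geometric profile with $H=\ell$ and $\eta=\gamma/80$, and draw $m$ examples. Then $\log n=O(\gamma^{-1}\log m\log(cm))$. Let $I$ be the set of examples for which $\mathcal E$ holds. Since $\gamma\le1/4$,
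$$\mathbf P(\mathcal E)=(1-2\gamma)^{r+2}\ge e^{-3\gamma(r+2)}\ge m^{-1/2}.$$
By Chernoff's bound, $|I|\ge\sqrt m/2$ except with probability $e^{-\sqrt m/8}$.

Condition on the pointers and on such a set $I$. By Proposition 6 and Hoeffding's inequality, every column of $A$ that is not deep has mean over $I$ in $[-\gamma/4,\gamma/4]$, except with probability $2n\exp(-\gamma^2\sqrt m/64)$. The assumption on $m$ gives $\gamma^{-2}\log n=O(m^{3/7}\log^2m)$. For $C$ large enough, the two exceptional probabilities therefore sum to at most $0.1$.

By (13) and Markov's inequality, $W<\gamma/4$ except with probability $0.1$. Outside these events, averaging over $I$ shows that the margin of the output is at most $\gamma/4+W<\gamma/2$. ∎

*Proof of Theorem 3.* The claim is trivial if $r+3>H$. Otherwise, take the linear profile and $\eta=\gamma$. With probability at least $1-\gamma$, no selected feature is deep. By Proposition 6, every function of the selected features then errs on a fresh example with probability at least
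$$\frac{\mathbf P(\mathcal E)}2=\frac12\Big(1-\frac{r+2}H\Big)=\frac12-(r+2)\gamma.$$
Multiplying by $1-\gamma$ gives the result. ∎

*Proof of Proposition 2.* Take the linear profile with $H=4\ell$, so that $\gamma=1/(8\ell)$ and $\mathbf P(\mathcal E)\ge3/4$. The two features of the true path give $\bar F_B\le-B\gamma$.

By (12), every feature of processor 2 satisfies $\mathbf E[yx]=\beta_1\rho_1=\gamma$. The means for the two processors add up to $2\gamma$, so the same holds for processor 1.

Let $\zeta=\gamma^2/16$ and $\eta=\zeta/20$. Draw $m$ examples, where $m$ is a large enough multiple of $\zeta^{-2}H\log N=O(r^5\log(cr))$. Define $I$ as above. By Hoeffding's inequality, Proposition 6 and (13), the following hold together with probability at least $3/4$:

* $|I|\ge m/2$ and $W\le\zeta$;
* every column of $A$ has overall mean within $\zeta$ of $-\gamma$;
* every column that is not deep has mean over $I$ within $\zeta$ of $0$.

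Let $\nu=B\gamma/2\le1$. Let $p$ be the mixture of the uniform law on all examples, with weight $1-\nu$, and the uniform law on $I$, with weight $\nu$. Then
$$d(p)\le m\sum_jp_j^2-1=\nu^2\Big(\frac m{|I|}-1\Big)\le\nu^2.$$
Since $B\geq1$, it follows that
$$F(\lambda)\ge\langle p,A\lambda\rangle-d(p)\ge-B\big((1-\nu)\gamma+2\zeta\big)-\nu^2\ge-B\gamma+\frac{B^2\gamma^2}8.$$
Substituting $\gamma=1/(8(r+3))$ completes the proof. ∎

*Proof of Proposition 3.* Take $H=r+3$ and $\eta=0.01$. Replace the tree by $H$ layers of $N$ nodes, with a fixed starting node $z_1$. The pointers of each layer now form an independent uniform bijection onto the next layer.

Proposition 5 remains true, with the whole next layer playing the role of the children. Only (11) needs a new justification. The inequality of [23] states that for a uniform permutation $\pi$ and nonnegative functions $f_i$,
$$\mathbf E\prod_{i=1}^Nf_i(\pi(i))\le\prod_{i=1}^N\Big(\frac1N\sum_{j=1}^Nf_i(j)^2\Big)^{1/2}.$$
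Let $f_i^2$ be the conditional density of $\pi(i)$ with respect to the uniform law, so that the right side is 1. The variational formula for the relative entropy then shows that the marginal relative entropies sum to at most $2R$. Pinsker's inequality gives (11).

An example now consists of a uniform label $y$ and an independent standard Gaussian $g_z$ at each node. Let $\sigma=1/(10\sqrt H)$. The raw features are:

* $\sigma y+g_{z_1}$, held by processor 1;
* $g_{\pi(z)}-g_z$ for each node $z$ of depth less than $H$, held by the owner of $z$;
* $-g_z$ for each node $z$ of depth $H$, held by the owner of $z$.

There are $HN+1\le(cr)^{O(1)}$ of them. Those of the true path, together with the first one, sum to $\sigma y$.

Divide all raw features by $L=1+2\sqrt{\log(200(m+1)(H+1))}$ and clip them to $[-1,1]$. Condition the distribution on none of these $H+1$ features being clipped. It then has margin $\sigma/(L(H+1))$, which is of the stated order. By the Gaussian tail bound, the conditioning changes the joint law of the $m$ examples and one test example by at most $0.01$ in total variation. We may thus argue without it, and then the labels and Gaussians are independent of the pointers.

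With probability at least $0.99$, the feature $-g_{z_H}$ is not selected. Because the pointers are bijections, all other features are functions of the $H$ variables $g_{z_t}+\sigma y$ and of Gaussians outside the true path. The best prediction of $y$ from these variables errs with the probability that a standard Gaussian exceeds $\sigma\sqrt H=0.1$. This is more than $0.46$. The expected error is therefore at least $0.99\times0.46-0.01>0.4$. ∎
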